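# A Note on Exact Tests for the Size of a Normal Mixture

Claude

*Autonomous unpublished manuscript*

***Abstract*— Let $f$ be a mixture of $k^*$ normal densities on $\mathbb R^d$, with unknown weights, means and covariance matrices. We ask whether the hypothesis $\{\mathbf H_0:k^*=k_0\}$ can be tested exactly, and at what cost. We construct a randomized test whose rejection probability equals $\alpha$ throughout $\mathbf H_0$, exceeds $\alpha$ whenever $k^*>k_0$, and then tends to one exponentially fast. For $k_0\ge2$ and a compact parameter set, we show that $\varepsilon^{-\Theta(K)}$ observations are necessary and sufficient for an exact test to detect all $K$-component mixtures at $L_1$ distance $\varepsilon$ from the null model, whereas a conservative test needs only $\mathrm O(\varepsilon^{-2})$. Finally, in every dimension, nontrivial similar tests exist if and only if $n\ge2k_0+1$, and nontrivial unbiased tests if and only if $n\ge4k_0+2$.**

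***Index Terms*— Hypothesis testing, mixture densities, nuisance parameters, similar tests, unbiased tests.**

## I. Introduction

Let $\Omega$ be a set of pairs (mean in $\mathbb R^d$, positive definite covariance matrix) with nonempty interior. Denote by $\mathcal F_k$ the class of mixtures of at most $k$ normal densities with parameters in $\Omega$. We observe an i.i.d. sample $X_1,\dots,X_n$ from a density $f$ in $\mathcal F=\bigcup_k\mathcal F_k$, and set
$$k^*=\min\{k\ge1:f\in\mathcal F_k\}.$$

Biau and Devroye [1] give a consistent test of $\{\mathbf H_0:k^*=k_0\}$ versus $\{\mathbf H_1:k^*\ne k_0\}$ for general nested classes, with normal mixtures as the leading example. Its probability of false rejection is at most $\alpha\in(0,1)$ once $n$ exceeds a threshold depending on $f$. The present note asks whether this inequality can be replaced by an equality that holds at a given $n$ for all $f$ in $\mathbf H_0$, and how much power is lost in doing so.

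A test is a measurable map $\psi:(\mathbb R^d)^n\to[0,1]$, and its power is $\beta(f)=\int\psi f^{\otimes n}$. The test is

- *similar* if $\beta=\alpha$ on $\mathbf H_0$;
- *unbiased* if $\beta\le\alpha$ on $\mathbf H_0$ and $\beta\ge\alpha$ on $\mathbf H_1$;
- *trivial* if $\beta$ is constant on $\mathcal F$.

The power is continuous in $L_1$. Every member of $\mathcal F_{k_0}$ is a limit of mixtures with exactly $k_0$ components, and also of mixtures with exactly $k_0+1$. Thus unbiased tests are similar, and similar tests have $\beta=\alpha$ on all of $\mathcal F_{k_0}$. Only the alternatives $k^*>k_0$ can be detected by such tests.

It is not clear that any of them can. Similar tests are usually obtained by conditioning on a sufficient statistic, but for $k_0\ge2$ sufficiency removes only the order of the observations. Moreover, Mattner [2] shows that in a generic smooth parametric model the order statistic is complete for every $n$, which leaves no room for useful similar tests. We show that normal mixtures are an exception.

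Section II describes the test and collects some known tools. Section III states the results and compares them with earlier work. The proofs are in Section IV.

## II. The testing procedure

### A. Presentation

Put $m=2k_0+1$. On functions of $(x_1,\dots,x_m)\in(\mathbb R^d)^m$, consider the operator
$$L=\frac1{\sqrt3}\big\{(x_2-x_3)\cdot\nabla_1+(x_3-x_1)\cdot\nabla_2+(x_1-x_2)\cdot\nabla_3\big\}.$$
It generates rotations of the first three points that preserve their empirical mean and covariance. Let $L_t$, $1\le t\le\binom m3$, be the copies of $L$ attached to the triples of indices. Starting from $Q_0=\mathrm{Id}$ and $r_0=0$, define
$$Q_t=L_t\prod_{j=1}^{r_{t-1}}(L_t^2+j^2)\,Q_{t-1},\qquad r_t=3r_{t-1}+1.$$
Let $Q$ and $r$ be the last terms of these sequences, so that $Q$ has order $r$.

Let $(h_\nu)_{\nu\in\mathbb N^{md}}$ be the orthonormal Hermite functions on $\mathbb R^{md}$, and let $Q^*$ be the formal adjoint of $Q$. Set
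$$T_\nu=\frac{Q^*h_\nu}{1+\|Q^*h_\nu\|_\infty}.$$
Let $(w_\nu)$ be the probability weights proportional to $(1+|\nu|)^{-md-1}$.

Split the sample into $B=\lfloor n/m\rfloor$ blocks of size $m$. Independently for each block $j$, draw a label $\nu_j$ with law $(w_\nu)$. Then draw a sign $Y_j\in\{-1,1\}$ whose conditional mean is the value of $T_{\nu_j}$ on that block. Put
$$S_\nu=\sum_{j:\,\nu_j=\nu}Y_j,\qquad Z=\Big(\sum_\nu S_\nu^2\Big)^{1/2}.$$
We reject $\mathbf H_0$ with probability
$$\tau(Z)=\mathbf 1_{[Z>z_0]}+\tau_0\mathbf 1_{[Z=z_0]}.\tag{1}$$
The constants $z_0\ge0$ and $\tau_0\in[0,1]$ are chosen so that $\mathbf E\tau(Z)=\alpha$ when the signs are fair and independent of the labels. The test does not depend on $\Omega$. Its power will be expressed through
$$\theta_\nu(f)=\int T_\nu f^{\otimes m},\qquad\rho(f)=\Big(\sum_\nu w_\nu^2\,\theta_\nu(f)^2\Big)^{1/2}.$$

### B. Some useful results

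Let $\mathcal Q$ be the space of real polynomials on $\mathbb R^d$ of degree at most two with no constant term. Each normal density is a multiple of $e^q$ for some $q\in\mathcal Q$. We use the standard fact that, in any number of variables, exponentials of distinct polynomials with no constant term are linearly independent over the polynomials.

For a test $\psi$ and $u\in L_1$, put $\Pi(u)=\int(\psi-\alpha)u^{\otimes n}$. If $\psi$ is similar and $g_1,\dots,g_{k_0}\in\mathcal F_1$, then
$$\Pi(\lambda_1g_1+\dots+\lambda_{k_0}g_{k_0})=0\quad\text{for all real }\lambda_i,\tag{2}$$
because the left-hand side is a homogeneous polynomial in $\lambda$ that vanishes on the simplex.

By Kalai, Moitra, and Valiant [3], a nonzero linear combination of $K$ univariate normal densities with distinct variances has at most $2K-2$ zeros. Multiplying by a Gaussian and perturbing the variances, we see that a real combination of $K$ exponentials of real quadratics has at most $2K-2$ sign changes on $\mathbb R$.

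We also need Pearson's equation ([4]; see [5, Proposition 10]). Let a mixture of two univariate normals have cumulants $\kappa_j$, and let $p\le0$ be the product of the two component means after centering. Then
$$\begin{aligned}
&8p^9+28\kappa_4p^7+12\kappa_3^2p^6+(24\kappa_3\kappa_5+30\kappa_4^2)p^5+(148\kappa_3^2\kappa_4-6\kappa_5^2)p^4\\
&\quad+(96\kappa_3^4+9\kappa_4^3-36\kappa_3\kappa_4\kappa_5)p^3-(21\kappa_3^2\kappa_4^2+24\kappa_3^3\kappa_5)p^2-32\kappa_3^4\kappa_4p-8\kappa_3^6=0.
\end{aligned}\tag{3}$$

Finally, let $u,v$ be continuous semialgebraic functions on a compact semialgebraic set, with $v=0$ wherever $u=0$. Łojasiewicz's inequality [6, Corollary 2.6.7] states that $|v|^A\le C|u|$ for some $A\ge1$ and $C>0$.

## III. Results

Our first theorem shows that the procedure is exact, unbiased, and consistent against every larger model.

**Theorem 1:** For $n\ge2k_0+1$, the test (1) satisfies $\beta(f)=\alpha$ for all $f\in\mathcal F_{k_0}$. If $k^*>k_0$, then $\rho(f)>0$ and
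$$\beta(f)\ge1-\exp\Big\{-\tfrac12\big(\sqrt B\,\rho(f)-\alpha^{-1/2}\big)_+^2\Big\}.\tag{4}$$
If moreover $n\ge4k_0+2$, then $\beta(f)>\alpha$.

*Remark 1:* Fix a mixture $g$ with exactly $k_0$ components and a further normal density $g'$. The expansion (5) below shows that $\rho((1-\varepsilon)g+\varepsilon g')$ is of exact order $\varepsilon$. The test therefore detects an extra component of weight $\varepsilon_n\to0$ as soon as $\sqrt n\,\varepsilon_n\to\infty$.

No similar test attains this rate uniformly. Fix $K>k_0$ and $\beta_0\in(\alpha,1)$. Let $n_{\rm s}(\varepsilon)$ be the smallest $n$ for which some similar test has power at least $\beta_0$ on
$$\Big\{f\in\mathcal F_K:\ \inf_{g\in\mathcal F_{k_0}}\int|f-g|\ge\varepsilon\Big\}.$$
Define $n_{\rm u}(\varepsilon)$ in the same way for unbiased tests.

**Theorem 2:** Assume that $\Omega$ is compact and $2\le k_0<K$. For all small $\varepsilon>0$,
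$$c\,\varepsilon^{-\frac45(K-k_0+2)}\le n_{\rm s}(\varepsilon)\le n_{\rm u}(\varepsilon)\le C\,\varepsilon^{-\gamma K}.$$
Here $\gamma$ depends only on $k_0$ and $d$, and $c,C>0$ do not depend on $\varepsilon$. The upper bound is attained by the test (1), which does not use $K$.

*Remark 2:* Without exactness, $\mathrm O(\varepsilon^{-2})$ observations suffice for every $K$. Let $\mathcal A_K=\{\{g\ge g'\}:g,g'\in\mathcal F_K\}$ be the Yatracos class, which has finite Vapnik-Chervonenkis dimension [7], [8]. Put $\Delta_K(g)=\sup_{A\in\mathcal A_K}|\int_Ag-\mu_n(A)|$, where $\mu_n$ is the empirical measure. The test that rejects when $\inf_{g\in\mathcal F_{k_0}}\Delta_K(g)>\varepsilon/4$ errs only if $\Delta_K(f)\ge\varepsilon/4$, and [1, eq. (5)] gives the claim. By contrast, a similar test needs order $\varepsilon^{-12/5}$ observations or more already for $K=k_0+1$.

The last theorem gives the sample sizes at which exact testing becomes possible. They do not depend on $d$, although the number of nuisance parameters grows like $k_0d^2$.

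**Theorem 3:** A nontrivial similar test exists if and only if $n\ge2k_0+1$. A nontrivial unbiased test exists if and only if $n\ge4k_0+2$.

We know of no earlier test for $k_0\ge2$ normal components with unknown variances that is both exactly similar and consistent. Likelihood ratio and EM tests have asymptotic level (Dacunha-Castelle and Gassiat [9], Chen, Li, and Fu [10], Kasahara and Shimotsu [11]). Split likelihood ratios (Wasserman, Ramdas, and Balakrishnan [12], Nguyen, Fryer, and McLachlan [13]) and repro samples (Xie and Wang [14]) give a finite-sample upper bound on the level. Approximate co-sufficient sampling (Zhu and Barber [15], Bhaduri, Bhattacharyya, Barber, and Janson [16]) controls it up to an error term.

Several of our tools have precedents. Building similar tests from differential operators goes back to Wijsman [17] and Linnik [18], for exponential families. The rotations generated by $L$ were used to characterize a single Gaussian by Hundertmark and Zharnitsky [19]. For mixtures of one-parameter families, Lindsay's moment determinants [20] play the role that $Q$ plays here. McCormack [21] studies the least sample size of an unbiased test for multinomial data, and obtains such tests from sums of squares. Equations for normal mixtures are studied by Améndola, Faugère, and Sturmfels [5]. The argument for the necessity of $2k_0+1$ observations is the polarization argument for secant varieties (Sidman and Sullivant [22]). Proposition 2 below is close to estimates used for parameter recovery in [3], [23], [24].

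The operator $Q$ has very large order, and we do not propose (1) for practical use. The constant $\gamma$ is large for the same reason. Theorem 2 shows that the optimal exponent grows linearly in $K$, but does not identify the slope.

## IV. Proofs

### A. Proof of Theorem 1

We begin with the property for which $Q$ was designed.

**Proposition 1:** Let $q_1,\dots,q_m\in\mathcal Q$ and $u=\exp\sum_aq_a(x_a)$. Then $Qu=Ru$, where $R$ is a polynomial of degree at most $2r$ whose coefficients are polynomials in those of the $q_a$. Moreover, $R=0$ if and only if three of the $q_a$ coincide.

*Proof:* The first statement follows by differentiation. Next, $Lu=\ell u$ with
$$\sqrt3\,\ell=(x_2-x_3)\cdot\nabla q_1(x_1)+(x_3-x_1)\cdot\nabla q_2(x_2)+(x_1-x_2)\cdot\nabla q_3(x_3).$$
This vanishes if $q_1=q_2=q_3$. Conversely, if $\ell=0$, setting $x_1=x_2=x$ gives $(x-x_3)\cdot\nabla(q_1-q_2)(x)=0$ for all $x$ and $x_3$. Thus $q_1=q_2$, and likewise $q_2=q_3$.

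Suppose that no three of the $q_a$ coincide. Then $L_tu=\ell_tu$ for each $t$, where $\ell_t$ is a nonzero polynomial with no constant term. For a polynomial $R\neq0$ and $z\in\mathbb C$,
$$(L_t-z)(Ru)=(\ell_tR+L_tR-zR)u\ne0,$$
since $L_t$ does not raise degrees. As $Q$ is a product of such factors, $Qu\ne0$.

Suppose now that three coincide, so that $L_tu=0$ for some $t$. The vector fields $\sum_{a,b}M_{ab}\,x_b\cdot\nabla_a$, with $M$ skew-symmetric, form a Lie algebra containing all the $L_s$. The matrix of $L_t$ has simple eigenvalues $\pm\mathrm i$, and its other eigenvalues are zero. Hence commutation with $L_t$ is diagonalizable on the complexified algebra, with eigenvalues in $\{0,\pm\mathrm i\}$.

Each $L_s$ is therefore a sum $V_{-1}+V_0+V_1$ with $[L_t,V_j]=\mathrm ijV_j$. The operator $Q_{t-1}$ is a polynomial of degree $r_{t-1}$ in the $L_s$. So $Q_{t-1}u$ is a sum of eigenfunctions of $L_t$ with eigenvalues $\mathrm ij$, $j\in\mathbb Z$, $|j|\le r_{t-1}$. It follows that $Q_tu=0$, and then $Qu=0$. ■

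*Proof of Theorem 1:* Write $f=\sum_{i=1}^{k^*}p_ig_i$, with distinct $g_i$ and positive $p_i$. Then
$$Qf^{\otimes m}=\sum_{i_1,\dots,i_m}p_{i_1}\cdots p_{i_m}\,Q(g_{i_1}\otimes\dots\otimes g_{i_m}).\tag{5}$$
By Proposition 1, the nonzero terms are those in which no index occurs three times. They are linearly independent, and they exist if and only if $2k^*\ge m$, that is, $k^*>k_0$. Integration by parts gives
$$\theta_\nu(f)=\frac{\int h_\nu\,Qf^{\otimes m}}{1+\|Q^*h_\nu\|_\infty}.\tag{6}$$
Hence $\rho(f)>0$ if and only if $k^*>k_0$.

Given the labels, the $Y_j$ are independent with means $\theta_{\nu_j}(f)$. For $f\in\mathcal F_{k_0}$ they are fair, so $\beta(f)=\alpha$.

In the fair case $\mathbf EZ^2=B$, and Markov's inequality gives $z_0\le\sqrt{B/\alpha}$. In general, $Z$ is the norm of a sum of $B$ independent unit vectors of $\ell_2$, each with mean $(w_\nu\theta_\nu(f))_\nu$. Thus $\mathbf EZ\ge B\rho(f)$. McDiarmid's inequality [25] gives $\mathbf P\{Z\le\mathbf EZ-s\}\le e^{-s^2/(2B)}$, which proves (4).

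Finally, given the labels, the variables $|S_\nu|$ are independent. The likelihood ratio of $|S_\nu|$ with respect to the fair case is proportional to $\cosh(|S_\nu|\operatorname{artanh}\theta_\nu(f))$, which is nondecreasing in $|S_\nu|$. Since $\tau(Z)$ is nondecreasing in each $|S_\nu|$, the conditional rejection probability is at least its fair value.

Let $B\ge2$ and $\theta_\nu(f)\ne0$, and consider the event, of positive probability, that all labels equal $\nu$. On this event, $Z=|S_\nu|$ can take both the smallest and the largest of all possible values of $Z$, namely $B\bmod2$ and $B$. The function $\tau$ differs at these two points, because $0<\alpha<1$. The likelihood ratio is strictly increasing, so the conditional inequality is strict. Hence $\beta(f)>\alpha$. ■

### B. Proof of Theorem 2

We need two propositions. The first limits the cancellation between separated groups of Gaussians. For a real quadratic $q(z)=az+bz^2$, put $|q|=\max(|a|,|b|^{1/2})$. This satisfies the triangle inequality, and $|q(\delta\,\cdot)|=\delta|q|$. For an entire function $H$, put $\|H\|=\max_{|z|\le1}|H(z)|$.

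**Proposition 2:** Let $H=\sum_{i=1}^KR_ie^{q_i}$, where the $R_i$ are real polynomials of degree less than $D$ and $|q_i|\le M$. Let $0<\Delta\le1$, and let $I$ be a set of indices with $|q_i-q_j|\ge\Delta$ for $i\in I$, $j\notin I$. Then the subsum $H_I$ over $I$ satisfies
$$\|H_I\|\le C\Delta^{-2KD}\int_{-1}^1|H|,$$
where $C$ depends only on $K$, $D$ and $M$.

*Proof:* Replacing $R_i(z)$ by $R_i((e^{\eta z}-1)/\eta)$ and letting $\eta\to0$ reduces the claim to $KD$ terms with constant coefficients. So let $D=1$.

Put $N=2K$, and let $[H]\le\|H\|$ be the largest modulus of a Taylor coefficient of $H$ at $0$ of order at most $N$. With $N$ fixed, we prove by induction on the number of terms, for all $M$, that
$$|H(z)|\le C[H]e^{C|z|^2}\quad(z\in\mathbb C),\tag{7}$$
$$\|H_I\|\le C\Delta^{-N}[H].\tag{8}$$
This suffices, because (7) and Montel's theorem give $[H]\le C\int_{-1}^1|H|$. Both bounds are clear for one term.

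*Rescaling.* Suppose that $H(z)=e^{q(z)}G(\delta z)$, where $|q|\le M$, $0<\delta\le2M$, and $G$ satisfies (7). Then $[G]\le C\delta^{-N}[H]$. The Taylor remainder of $G(\delta z)$ after degree $N$ is at most $C[G]\,|\delta z|^{N+1}e^{C|z|^2}$. Hence
$$|e^{-q(z)}H(z)-R(z)|\le C\delta[H]e^{C|z|^2}\tag{9}$$
for a polynomial $R$ of degree at most $N$ with coefficients bounded by $C[H]$. In particular, $H$ satisfies (7).

*Two separated groups.* We claim that if the exponents split into two nonempty groups at distance at least $1/K$, then both subsums have norm at most $C[H]$.

Otherwise, take a sequence of counterexamples along which the exponents converge, and form clusters of indices according to their limits. Each cluster lies in one group, so the induction hypothesis applies to it. Normalize so that the largest norm of a cluster sum is $1$. Then $[H]\to0$.

By (9), with $\delta\to0$ an upper bound for the diameter of the cluster, each cluster sum converges along a subsequence to a polynomial times $e^q$, where $q$ is the limiting exponent. The convergence is locally uniform and dominated by $Ce^{C|z|^2}$. By linear independence, the limit $H_\infty$ of $H$ is nonzero. It vanishes at $0$ to some order $s>N$.

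Let $\xi$ be standard normal and let $\sigma>0$ be small. The map
$$H\mapsto\big(y\mapsto\mathbf EH(\sigma(y+\mathrm i\xi))\big)$$
sends each $e^{q_i}$ to the exponential of a real quadratic. So the image of $H$ has at most $2K-2$ sign changes, and by dominated convergence so does the image of $H_\infty$. As $\sigma\to0$, the latter image, divided by $\sigma^s$, tends to a nonzero multiple of $\mathbf E(y+\mathrm i\xi)^s$. This is the Hermite polynomial of degree $s$, which has $s>N$ sign changes. The contradiction proves the claim.

*The general case.* Let $\delta$ be the diameter of the set of exponents. We may assume $\delta>0$. Write $H(z)=e^{q_1(z)}G(\delta z)$. The exponents of $G$ have diameter $1$, so they split into two groups at distance at least $1/K$. The claim and the induction hypothesis give (7) for $G$, hence for $H$.

For (8), we may now take $I$ nonempty and proper, so that $\Delta\le\delta$. Applying (8) within each of the two groups gives
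$$\|G_I\|\le C(\delta/\Delta)^N[G]\le C\Delta^{-N}[H].$$
Finally, $\|H_I\|\le C\|G_I\|$ by (7) for $G_I$. ■

Let $\mathcal J_N$ be the algebra of *jets*, that is, real Taylor expansions at $0\in\mathbb R^d$ truncated after degree $N$. Write $c_\nu(F)$ for the coefficient of $x^\nu$ in $F$. Let $\Gamma\subset\mathcal J_N$ be the multiplicative group of the jets of $e^q$, $q\in\mathcal Q$. We write $\phi$ for the standard normal density.

**Proposition 3:** Every $F\in\mathcal J_N$ with $c_0(F)>0$ is a finite positive combination of elements of $\Gamma$. If $d=1$ and $N=2J-1$, then $J$ elements suffice.

*Proof:* Consider the convex cone generated by the jets of $x\mapsto e^{y\cdot x}$, $y\in\mathbb R^d$. A nonzero linear functional that is nonnegative on this cone defines a nonzero nonnegative polynomial in $y$. It is therefore positive at $e^{|x|^2/2}=\int e^{y\cdot x}\phi(y)\,dy$, so this jet is interior to the cone.

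Hence, for small $\eta>0$, we have $F(\eta x)e^{|x|^2/2}=\sum_i\lambda_ie^{y_i\cdot x}$ in $\mathcal J_N$, with $\lambda_i>0$. If $d=1$ and $N=2J-1$, Gauss quadrature reduces the sum to at most $J$ terms. Now divide by $e^{|x|^2/2}$ and rescale. ■

*Proof of the upper bound:* Constants $c,C$ may depend on $k_0,d,K,\Omega$. Let $f=\sum_{i\le K}p_ig_i$ be at distance at least $\varepsilon$ from $\mathcal F_{k_0}$, with distinct components $g_i\propto e^{q_i}$. For a polynomial in any number of variables, let $\|\cdot\|_\square$ be its maximum modulus when all coordinates lie in $[-1,1]$.

*Step 1.* Among the components of weight at least $c_1\varepsilon$, choose a maximal family whose exponents are $c_1\varepsilon$-separated in $\|\cdot\|_\square$. The map $q\mapsto g\in L_1$ is Lipschitz on the compact parameter set. So moving all the weight onto this family changes $f$ by at most $Cc_1\varepsilon$, which is less than $\varepsilon$ for small $c_1$. The family therefore has at least $k_0+1$ members, say $g_1,\dots,g_{k_0+1}$.

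Let $(i_1,\dots,i_m)=(1,1,2,2,\dots,k_0,k_0,k_0+1)$, and let $R$ be the polynomial that Proposition 1 associates with $(q_{i_1},\dots,q_{i_m})$. On a closed ball of $\mathcal Q^m$, apply Łojasiewicz's inequality to $\|R\|_\square$ and to the smallest diameter of a triple of exponents. This gives
$$\|R\|_\square\ge c\,\varepsilon^A.$$
Since $Q$ commutes with dilations, the same $A$ serves for every ball. So $A$ depends only on $k_0$ and $d$.

*Step 2.* There is a point $x=(x_1,\dots,x_m)\in[-1,1]^{md}$ such that
$$|R(x)|\ge c\|R\|_\square,\qquad|(q_i-q_j)(x_a)|\ge c\|q_i-q_j\|_\square\quad\text{for all }i\ne j\text{ and all }a.\tag{10}$$
Indeed, for boundedly many polynomials of bounded degree, compactness shows that the norm of the product is at least $c$ times the product of the norms. Take for $x$ a point where the product has largest modulus.

Put $\Delta=c_2\varepsilon^A$, and join $i$ and $j$ when $\|q_i-q_j\|_\square<\Delta$. Let $I_a$ be the connected component of $i_a$, and let $f_a=\sum_{i\in I_a}p_ig_i$. Then $Q(f_1\otimes\dots\otimes f_m)(x)$ is a positive combination, of total weight at least $(c_1\varepsilon)^m$, of numbers within $C\Delta$ of $Q(g_{i_1}\otimes\dots\otimes g_{i_m})(x)$. This last number has modulus at least $c\varepsilon^A$. For small $c_2$, it follows that
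$$|Q(f_1\otimes\dots\otimes f_m)(x)|\ge c\,\varepsilon^{m+A}.\tag{11}$$

*Step 3.* For $0\le a\le m$ and $s\in[-1,1]^m$, let
$$u_a(s)=Q\big(f_1\otimes\dots\otimes f_a\otimes f^{\otimes(m-a)}\big)(s_1x_1,\dots,s_mx_m).$$
As a function of $s_a$, $u_{a-1}$ has the form in Proposition 2, with $D=2r+1$ and exponents $q_i(s_ax_a)$. Its subsum over $I_a$ is $u_a$, and by (10) the separation is at least $c\Delta$. Thus $\sup|u_a|\le C\Delta^{-2KD}\sup|u_{a-1}|$. Iterating and using (11), we obtain
$$\|Qf^{\otimes m}\|_\infty\ge c\,\varepsilon^{m+A+2KDmA}.\tag{12}$$

*Step 4.* The function $Qf^{\otimes m}$ stays in a bounded subset of the Schwartz space. Its Hermite coefficients $v_\nu$ therefore decay faster than any power of $|\nu|$, uniformly in $f$. The quantities $\|h_\nu\|_\infty$, $\|Q^*h_\nu\|_\infty$ and $1/w_\nu$ grow at most polynomially (see [26, Appendix to V.3] for these facts on Hermite expansions). By (6), $|v_\nu|\le C(1+|\nu|)^C\rho(f)$. Hence
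$$\|Qf^{\otimes m}\|_\infty\le C\rho(f)^{1/2}\sum_\nu(1+|\nu|)^C|v_\nu|^{1/2}\le C\rho(f)^{1/2}.$$
Together with (12), this gives $\rho(f)^2\ge c\,\varepsilon^{\gamma K}$ with $\gamma=4(m+A+2DmA)$. Theorem 1 now yields the upper bound. ■

*Proof of the lower bound:* After an affine change of variables, the parameters of $\phi$ are interior to $\Omega$. Let $t$ be the first coordinate of $x$. Let $\phi_1,\dots,\phi_{k_0-2}\in\mathcal F_1$ be distinct nonzero translates of $\phi$ along the first axis. Put $J=K-k_0+2\ge3$.

Proposition 3 gives a positive combination $F$ of at most $J$ exponentials of real quadratics with $F(z)=1+z+\mathrm O(z^{2J})$. For real $z$,
$$|F(z)-1-z|\le C|z|^{2J}e^{Cz^2},\qquad F(z)\ge ce^{-Cz^2}.\tag{13}$$
Let $f_\delta$ be the density proportional to $\phi(x)F(\delta t)+\sum_j\phi_j(x)$. It belongs to $\mathcal F_K$ for small $\delta$. Let
$$s_\delta(x)=\frac{\phi(x)(1+\delta t)+\sum_j\phi_j(x)}{k_0-1}.$$
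This is a signed function with integral $1$. By (13),
$$\int\frac{(s_\delta-f_\delta)^2}{f_\delta}\le C\delta^{4J}.\tag{14}$$

Since $t\phi$ is a derivative of $\phi$ with respect to its mean, $s_\delta$ is an $L_1$ limit of real combinations of $k_0$ members of $\mathcal F_1$. By (2), $\int\psi s_\delta^{\otimes n}=\alpha$ for every similar test $\psi$. The Cauchy-Schwarz inequality and (14) then give
$$\beta(f_\delta)-\alpha\le\int|f_\delta^{\otimes n}-s_\delta^{\otimes n}|\le\big\{(1+C\delta^{4J})^n-1\big\}^{1/2}.$$
So power $\beta_0$ at $f_\delta$ requires $n\ge c\delta^{-4J}$. It remains to prove that, for small $\delta$,
$$\inf_{g\in\mathcal F_{k_0}}\int|f_\delta-g|\ge c\,\delta^5.\tag{15}$$

Suppose that (15) fails. By (14), there are $g_\delta\in\mathcal F_{k_0}$ with $\int|s_\delta-g_\delta|=\mathrm o(\delta^5)$ along a sequence $\delta\to0$. Integrating out the other coordinates, we may take $d=1$. Then
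$$H=\frac{(k_0-1)(s_\delta-g_\delta)}{\phi}=1+\delta t+\sum_{j=1}^{k_0-2}\frac{\phi_j}\phi-\sum_{i=1}^{k_0}\lambda_ie^{q_i},\qquad\lambda_i\ge0,$$
satisfies $\int_{-1}^1|H|=\mathrm o(\delta^5)$. By compactness, we may assume that the $q_i$ converge.

Group the terms of $H$ by the limits of their exponents. By Proposition 2, each group sum has norm $\mathrm o(\delta^5)$. The group of each $\phi_j/\phi$ must therefore contain some $q_i$, and at most two of the $q_i$ tend to $0$. Relabeling, and adding terms of weight zero if necessary, we get
$$\lambda_1e^{q_1(z)}+\lambda_2e^{q_2(z)}=1+\delta z+\mathrm o(\delta^5)\quad\text{uniformly on }|z|\le1.$$

Multiplied by $e^{z^2}/(\lambda_1+\lambda_2)$, the left-hand side is the moment generating function of a mixture of two normals. Rescale this mixture by $1/\delta$. Its cumulants $(\kappa_3,\kappa_4,\kappa_5)$ then tend to the corresponding derivatives of $\log(1+z)$ at $0$, which are $(2,-6,24)$. Passing to the limit in (3), we find that
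$$p^9-21p^7+6p^6+279p^5-876p^4+1245p^3-954p^2+384p-64$$
has a root $p\le0$. But for $p\le0$, the first four terms add up to
$$p^5\big\{(p^2-11)^2+(p+3)^2+149\big\}\le0,$$
and the other terms add up to at most $-64$. This contradiction proves (15). Taking $\varepsilon=c\delta^5$ completes the proof. ■

### C. Proof of Theorem 3

A *form* is a real homogeneous polynomial on $\mathcal J_N$. We use the same letter for a form and for its symmetric multilinear version.

**Proposition 4:** Let $k\ge0$, and let $P\ne0$ be a form that vanishes on all real combinations of $k$ elements of $\Gamma$. Then $\deg P\ge2k+1$. If $P\ge0$, then $\deg P\ge4k+2$.

*Proof:* *Step 1: the tensors $g\otimes g$, $g\in\Gamma$, span the symmetric square of $\mathcal J_N$.* Differentiating $e^{q(x)+q(y)}$ in $q$ at $q=0$ produces all polynomials in the entries of $x+y$ and $xx^{\mathsf T}+yy^{\mathsf T}$. These are the polynomials in $x+y$ and $(x-y)(x-y)^{\mathsf T}$, that is, all polynomials symmetric in $x$ and $y$. This proves Step 1. In particular, $\Gamma$ spans $\mathcal J_N$.

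If $\deg P\le2k$, multiply $P$ by a power of $c_0$ to make its degree $2k$. The coefficient of $\lambda_1^2\cdots\lambda_k^2$ in $P(\sum\lambda_ig_i)$ vanishes, so $P(g_1,g_1,\dots,g_k,g_k)=0$ for all $g_i\in\Gamma$. By Step 1, $P=0$. This proves the first assertion.

*Step 2: a nonnegative quartic form that vanishes on $\Gamma$ is zero.* Let $P\neq0$ be such a form. For $q\in\mathcal Q$, $P(e^{tq}F)$ is a polynomial in $t$. Its leading coefficient is again such a form, and is invariant under multiplication of $F$ by $e^{tq}$. Repeating this over a basis of $\mathcal Q$, we may assume that $P(gF)=P(F)$ for all $g\in\Gamma$.

Put $W(F)=P(1,1,F,F)$. Since $P$ attains its minimum $0$ at every point of $\Gamma$, the quadratic form $W$ is nonnegative and vanishes at $1$ and on $\mathcal Q$. It is nonzero, since otherwise $P(g,g,F,F)=W(F/g)=0$ for all $g$, and $P=0$ by Step 1. Invariance and symmetry give
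$$W(g)=P(1/g,1/g,1,1)=W(1/g),\qquad g\in\Gamma.\tag{16}$$

Let $\mu$ be the lexicographically largest multi-index with $W(x^\mu)>0$. Then $|\mu|\ge2$. Since $W\ge0$, it involves only the coefficients $c_\nu$ with $\nu\le\mu$ in this order. Let $s$ be the sum of the coordinates of $x$, and let $G=e^{s+s^2}$. Apply (16) to $G$ with the coordinates multiplied by $z_1,\dots,z_d$, and compare the coefficients of $z^{2\mu}$. We get $c_\mu(G)^2=c_\mu(1/G)^2$. However,
$$c_\mu(G^{\pm1})=\sum_j\frac{(\pm1)^j}{j!}\,c_\mu\big((s+s^2)^j\big),$$
and $c_\mu((s+s^2)^j)$ is nonnegative for all $j$ and positive for both $j=|\mu|$ and $j=|\mu|-1$. So $|c_\mu(1/G)|<c_\mu(G)$, a contradiction.

*Step 3.* Let $P\ge0$ be a nonzero form and let $g\in\Gamma$. Let $e(g)$ be the degree in $t$ of $P(F+tg)$, and let $P_g(F)$ be the leading coefficient. Letting $t\to\pm\infty$ shows that $e(g)$ is even and that $P_g\ge0$. We claim that if $\deg P\ge4$, then $e(g)\ge4$ for some $g\in\Gamma$.

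Take a counterexample of least degree, so that $\partial_g^3P=0$ for all $g\in\Gamma$. If $\deg P=4$, then $P$ vanishes on $\Gamma$, contrary to Step 2. If $\deg P\ge6$, then some $g$ has $e(g)=2$, because $\Gamma$ spans $\mathcal J_N$. But then $P_g=\frac12\partial_g^2P$ is a counterexample of smaller degree. This proves the claim.

*Step 4.* We prove the second assertion by induction on $k$. For $k=0$, the degree is positive and even. For $k\ge1$, it is even and at least $3$, so Step 3 provides $g$ with $\deg P_g\le\deg P-4$. The form $P_g$ is nonzero and nonnegative, and it vanishes on the combinations of $k-1$ elements of $\Gamma$. Hence $\deg P\ge4(k-1)+2+4=4k+2$. ■

*Proof of Theorem 3:* For $n\ge2k_0+1$, the test $\alpha+\min(\alpha,1-\alpha)\,T_\nu(X_1,\dots,X_m)$ is similar, and it is nontrivial for a suitable $\nu$. For $n\ge4k_0+2$, Theorem 1 provides a nontrivial unbiased test.

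Conversely, let $\psi$ be a nontrivial similar test, and assume again that the parameters of $\phi$ are interior to $\Omega$. The symmetrization $T$ of $\psi-\alpha$ is not almost everywhere zero. If $F$ is a real combination of functions $e^q$, $q\in\mathcal Q$, then $\delta\mapsto\Pi(\phi\,F(\delta\,\cdot))$ is smooth near $0$. Its Taylor coefficient of order $N$ is
$$P_N(F)=\sum_{|\nu_1|+\dots+|\nu_n|=N}c_{\nu_1}(F)\cdots c_{\nu_n}(F)\int T\prod_{i=1}^nx_i^{\nu_i}\phi(x_i).$$
This is a form of degree $n$ on $\mathcal J_N$. Since $T$ is symmetric and polynomials are dense in $L_2(\phi^{\otimes n})$, some $P_N$ is nonzero. Let $P=P_N$ be the first one. Then
$$P(F)=\lim_{\delta\downarrow0}\delta^{-N}\Pi(\phi\,F(\delta\,\cdot)).$$

For small $\delta$, each $\phi\,e^{q(\delta\,\cdot)}$ is a positive multiple of a member of $\mathcal F_1$. By (2), $P$ vanishes on all real combinations of $k_0$ elements of $\Gamma$. Proposition 4 gives $n\ge2k_0+1$.

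Suppose now that $\psi$ is unbiased. Then $P\ge0$ on positive combinations of elements of $\Gamma$, hence on $\{c_0>0\}$ by Proposition 3. If $n$ is even, $P\ge0$ everywhere. If $n$ is odd, $P\le0$ on $\{c_0<0\}$, so $P$ vanishes on $\{c_0=0\}$ and $P=c_0P'$. The form $P'$ is nonzero and nonnegative, and by continuity it vanishes on the same combinations as $P$. In both cases, Proposition 4 gives $n\ge4k_0+2$. ■
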